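# A sharp law of adversarial risk, training error, and label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Paleka and Sanyal proved that a classifier which interpolates labels flipped at rate $\eta$ has adversarial risk at least $1/4$ once the sample size $m$ is of order $N\log N/\eta$. Here $N$ is the covering number of the data at half the attack radius. We prove a law for all classifiers, whether or not they interpolate:
$$\text{adversarial risk}+\frac{\text{training error}}{\eta}\ \ge\ 1-O\Big(\sqrt{\frac{P}{\eta m}}\Big).$$
The packing number $P$ is taken at the full attack radius. It never exceeds $N$, and it can be smaller by a factor exponential in the dimension. On every compact domain without isolated points and with $P\ge2$, we determine up to a universal constant the worst-case sample size at which a given training error forces a given risk. We also find the exact limiting tradeoff when $\eta m/P$ tends to a constant. The proofs rest on a way of coupling any distribution with itself whose cost is at most the packing number.

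## 1 Introduction

A model can fit noisy labels and still predict well. The same fitting can make it easy to attack, because a memorized wrong label is an adversarial example for the test points near it. Belkin et al. (2018) pointed out this mechanism, and Sanyal et al. (2021) quantified it for clustered data. Paleka and Sanyal (2023) extended it to arbitrary distributions, using covering numbers.

Their theorem leaves two questions open. The first concerns exact interpolation. Regularization or early stopping lets a model give up some of the noisy labels, and it may give up precisely the most harmful ones. How much robustness can it gain in this way? The second concerns sample size. Paleka and Sanyal show that exponentially many samples are needed on the sphere, but this does not identify the quantity that governs a given domain.

We answer both questions. Once the expected number of noisy labels is large compared with the packing number of the domain, a classifier whose training error is $\tau$ times the noise rate has adversarial risk at least about $1-\tau$. Both the value $1-\tau$ and the sample size are optimal.

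For exact interpolation, the closest results concern the *missing mass*, which is the probability that a new point is far from every sample. Berend and Kontorovich (2012) bound its expectation sharply on a finite alphabet, and their bound applies to any partition into cells of small diameter. In metric spaces, Theorem 2.2(ii) of Maurer (2022) implies a bound of order $(P+\log(1/\delta))/n$ from $n$ points. The order of our sample size bound for exact interpolators and fixed target risk can therefore be derived from his work, and we do not claim that special case as new. These results do not give the tradeoff with training error, for reasons explained in Section 2.

Other work imposes more structure. Bubeck and Sellke (2021) also consider fitting below the noise level, and bound Lipschitz constants for parametric classes under isoperimetry. Hao and Zhang (2024) study the adversarial risk of ridgeless regression. Peng and Yang (2026) obtain minimax rates in regression when every residual is small and the input density is bounded above and below. Our guarantees assume nothing about the function class or the input distribution.

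**Overview.** Section 2 states the earlier theorem and our main result, Theorem 2. Section 3 compares the two sample sizes, shows that ours is optimal in all parameters (Theorem 5), and gives the exact limiting law (Theorem 6). Section 4 treats arbitrary noise models and data poisoning. Section 5 discusses the limits of the results. Full proofs are in the appendices.

## 2 Guaranteeing adversarial risk below the noise level

**Setting.** Fix a norm on $\mathbb R^d$, and write $\mathcal B_\rho(x)$ for its closed balls. Let $\mu$ be a distribution on $\mathbb R^d$, and let $f^*$ be a ground truth classifier with finitely many labels. All classifiers are Borel. The adversarial risk is
$$\mathcal R_\rho(f,\mu)=\mathbb P_{x\sim\mu}\big[\exists z\in\mathcal B_\rho(x):\ f(z)\ne f^*(x)\big].$$

The training pairs $(z_1,y_1),\dots,(z_m,y_m)$ are i.i.d., with $z_i\sim\mu$. Let $\mathcal C$ be a compact set with $\mu(\mathcal C)>0$, and let $\mu|_{\mathcal C}$ be the normalized restriction of $\mu$. Let $N$ be the least number of balls of radius $\rho/2$ that cover $\mathcal C$.

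**Theorem 1 (Paleka and Sanyal, 2023).** *Suppose binary labels are flipped independently with probability $\eta$. If*
$$m\ge\frac{8N}{\eta\,\mu(\mathcal C)}\log\frac{2N}{\delta},$$
*then with probability at least $1-\delta$ every interpolating $f$ has $\mathcal R_\rho(f,\mu)\ge\mu(\mathcal C)/4$.*

We assume only that, for some $\eta>0$,
$$\mathbb P[y\ne c\mid z]\ge\eta\qquad\text{for every label $c$ and every }z\in\mathcal C. \tag{1}$$
This includes uniform flips with $\eta\le1/2$, as well as multi-class and input-dependent noise. Larger flip rates are covered in Section 4.

Write
$$n=\eta\,\mu(\mathcal C)\,m,\qquad \operatorname{err}(f)=\#\{i:\ z_i\in\mathcal C,\ f(z_i)\ne y_i\}.$$
Under uniform flips, $n$ is the expected number of wrong labels in $\mathcal C$. We call $f$ a *$\tau$-interpolator* on $\mathcal C$ if $\operatorname{err}(f)\le\tau n$. An interpolator has $\tau=0$, and under uniform flips the ground truth has $\tau\approx1$.

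The *packing number* $P=P(\rho;\mathcal C)$ is the largest number of points of $\mathcal C$ with all pairwise distances greater than $\rho$. A ball of radius $\rho/2$ contains at most one such point, so $P\le N$.

**Theorem 2.** *Assume (1). Let $r>0$ and $\tau\ge0$ satisfy $r+\tau<1$, and let $\delta\in(0,1)$. If*
$$m\ \ge\ \frac{(1-r)\big(3rP+6\log\frac1\delta\big)}{\eta\,\mu(\mathcal C)\,(1-r-\tau)^2}, \tag{2}$$
*then with probability at least $1-\delta$ every $\tau$-interpolator $f$ on $\mathcal C$ satisfies*
$$\mathcal R_\rho(f,\mu|_{\mathcal C})>r .$$

In particular, $\mathcal R_\rho(f,\mu)>r\mu(\mathcal C)$. Taking $r=1/4$ and $\tau=0$ gives the conclusion of Theorem 1 as soon as
$$m\ge\frac{P+8\log(1/\delta)}{\eta\,\mu(\mathcal C)}.$$
This is smaller than the earlier sample size for every $\mathcal C$ and $\delta$. At the price of a constant factor, Theorem 2 also guarantees risk $0.99$ on $\mathcal C$ for interpolators. It guarantees risk $0.09$ for classifiers whose training error is only ten percent below the noise rate.

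*Proof sketch.* We spread each training point over the test points within distance $\rho$, using a kernel $K(x,z)$. If $f$ is robust at $x$, then it misclassifies every nearby training point whose label differs from $f^*(x)$. The mass that such points send to the robust set is therefore at most $\operatorname{err}(f)$.

This is useful if the received mass is nearly constant in $x$. The mean is constant when $K$ preserves $\mu|_{\mathcal C}$, and the fluctuations are controlled by $\sup_zK(x,z)$. Lemma 10 constructs a kernel that preserves $\mu|_{\mathcal C}$, moves no point farther than $\rho$, and satisfies $K(x,z)\le M(x)$ for a function $M$ of mean at most $P$. A variance bound and a concentration inequality complete the proof in Appendix A.

The same argument gives one inequality for all levels of training error. Let $\widehat{\mathcal E}(f)$ be the fraction of training points that $f$ misclassifies.

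**Corollary 3.** *Suppose $\mathcal C=\operatorname{supp}\mu$ is compact and (1) holds. With probability at least $1-\delta$, every classifier $f$ satisfies*
$$\mathcal R_\rho(f,\mu)+\frac{\widehat{\mathcal E}(f)}{\eta}\ \ge\ 1-\frac{\frac12\sqrt P+2\sqrt{\log(1/\delta)}}{\sqrt{\eta m}}.$$

**Remark.** A small missing mass does not by itself constrain approximate interpolators. The following example is adapted from Maurer (2022, Section 2.3). Take the Euclidean norm and $f^*\equiv0$. Put a small mass $\beta$ uniformly on $\mathcal B_{0.1\rho}(0)$, and the rest uniformly on the sphere of radius $0.9\rho$.

One wrong label in the small ball gives every interpolator risk $1$. Now consider the classifier that equals $1$ only at the mislabeled points on the sphere. It has $\tau\approx\beta$ when $\beta\eta m$ is large. Its risk is at most $\beta+o(1)$ as $d\to\infty$ with $m$ fixed, because random points of this sphere are about $1.27\rho$ apart. A bound for $\tau>0$ must therefore control every choice of labels to give up.

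## 3 Implications for sample size

**Packing can be exponentially smaller than covering.** The proof of Theorem 1 works with sets in which *all* pairs of points are within distance $\rho$. In high dimension this is a strong restriction.

**Proposition 4.** *Let $\mathcal C$ be a Euclidean ball of radius $t\rho$, with $t<1/\sqrt2$. Then $P\le1/(1-2t^2)$. Any cover of $\mathcal C$ by sets of diameter at most $\rho$ has at least $(2t)^d$ members.*

*Proof.* The first claim is the classical simplex bound (Rankin, 1955). Center the ball at $0$. A packing $x_1,\dots,x_P$ satisfies
$$\binom P2\rho^2\le\sum_{i<j}\|x_i-x_j\|^2\le P\sum_i\|x_i\|^2\le P^2t^2\rho^2,$$
so $P-1\le2t^2P$. By the isodiametric inequality, a set of diameter at most $\rho$ has at most $(2t)^{-d}$ times the volume of $\mathcal C$. This gives the second claim. ∎

For example, let $\mu$ be uniform on a ball of radius $0.7\rho$. Theorem 2 gives risk $1/4$ from $(50+8\log(1/\delta))/\eta$ samples, in every dimension. Theorem 1 requires more than $1.4^d/\eta$ samples, however its compact set is chosen.

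The gap also occurs at small radii. For a fixed convex body in Euclidean space, a volume comparison bounds $\limsup_{\rho\to0}P/N$ by the optimal sphere packing density. That density is at most $2^{-(0.599-o(1))d}$ (Kabatiansky and Levenshtein, 1978).

**The bound is tight on every domain.** The next result matches (2) simultaneously in $P,\eta,r,\tau$ and $\delta$. We exclude isolated points so that the training inputs can be distinct.

**Theorem 5.** *Let $\mathcal C$ be compact, without isolated points, and with $P\ge2$. Let $0<\eta\le1/2$ and $0<\delta<1/256$, and let $r,\tau$ be as in Theorem 2. Suppose*
$$m\ \le\ \frac1{800}\cdot\frac{(1-r)\big(rP+\log\frac1\delta\big)}{\eta\,(1-r-\tau)^2}.$$
*Then there is a distribution $\mu$ on $\mathcal C$ with the following property. For $f^*\equiv0$ and uniform flips at rate $\eta$, with probability greater than $\delta$ some $\tau$-interpolator has $\mathcal R_\rho(f,\mu)\le r$.*

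*Proof sketch.* We put small clusters at the points of a maximum packing. The classifier stays robust on clusters that received unusually few wrong labels, and memorizes the wrong labels elsewhere. Appendix B chooses the cluster masses in each parameter range.

**The exact tradeoff.** Separated clusters are also asymptotically extremal, with no loss in the constant. For $s>0$, let $X_s=s\cdot\operatorname{Poisson}(1/s)$. This models the number of wrong labels in a cluster, divided by its expectation $1/s$. For a positive random variable $S$, let $X_S$ be the corresponding mixture.

For a nonnegative random variable $X$ with quantile function $Q_X$, put $\mathcal L_X(a)=\int_0^aQ_X(u)\,du$. For $\lambda>0$ and $r\in(0,1)$, define
$$T(\lambda,r)=\inf\big\{\mathcal L_{X_S}(1-r):\ S>0,\ \mathbb ES\le1/\lambda\big\}.$$
This function does not depend on the norm, the dimension or the domain. Since $X_S$ has mean $1$ and variance $\mathbb ES$, we have
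$$1-r-\sqrt{r(1-r)/\lambda}\ \le\ T(\lambda,r)\ \le\ 1-r,$$
where the first inequality follows from Cauchy–Schwarz.

**Theorem 6.** *Fix $\lambda>0$ and $r\in(0,1)$.*

*(i) Assume (1) and $n\ge\lambda P$. With probability at least $1-\delta$, every $f$ with $\mathcal R_\rho(f,\mu|_{\mathcal C})\le r$ satisfies*
$$\frac{\operatorname{err}(f)}n\ \ge\ T(\lambda,r)-2\sqrt{\frac{(1-r)\log(1/\delta)}n}.$$

*(ii) Let $\varepsilon>0$. Let $\mathcal C$ be compact, without isolated points, and with $P$ sufficiently large in terms of $\lambda,r,\varepsilon$. Take $f^*\equiv0$, uniform flips at rate $\eta\le1/2$, and $m=\lceil\lambda P/\eta\rceil$. There is a distribution $\mu$ on $\mathcal C$ such that, with probability at least $1-\varepsilon$, some $f$ satisfies*
$$\mathcal R_\rho(f,\mu)\le r\qquad\text{and}\qquad \operatorname{err}(f)/n\le T(\lambda,r)+\varepsilon.$$

For exact interpolators the answer has a closed form. Let
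$$\Psi(\lambda)=\begin{cases}e^{-\lambda},&\lambda\le1,\\ 1/(e\lambda),&\lambda\ge1.\end{cases}$$
This is the function that Berend and Kontorovich (2012, Theorem 1) found for the expected missing mass on a finite alphabet.

**Corollary 7.** *Assume (1) and $n\ge\lambda P$. With probability at least $1-\delta$, every interpolator satisfies*
$$\mathcal R_\rho(f,\mu|_{\mathcal C})\ \ge\ 1-\Psi(\lambda)-6\Big(\frac{\log(1/\delta)}n\Big)^{1/4}.$$
*In the setting of Theorem 6(ii), there are distributions on $\mathcal C$ and interpolators whose risk is at most $1-\Psi(\lambda)+o(1)$, in probability as $P\to\infty$.*

Thus, for fixed $\delta$ and large $P$, the worst-case sample size that forces risk $1/4$ on interpolators is
$$(\log\tfrac43+o(1))\,P/\eta\approx0.288\,P/\eta.$$
Theorem 6 and Corollary 7 are proved in Appendix C.

## 4 Other models of label noise

**Arbitrary noise.** Without assumption (1), the law still holds if risk is measured under the distribution of the mislabeled inputs.

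**Theorem 8.** *Let $(z,y)$ have any joint distribution. Suppose the event $\{z\in\mathcal C,\ y\ne f^*(z)\}$ has probability $p>0$, and let $\nu$ be the law of $z$ given this event. Put*
$$n=pm,\qquad P^*=\sum_cP\big(\rho;\ \mathcal C\cap\{f^*=c\}\big).$$
*Then Theorems 2 and 6(i) hold without (1), with $p,\nu,P^*$ in place of $\eta\mu(\mathcal C),\mu|_{\mathcal C},P$.*

For uniform binary flips at any rate $\eta\in(0,1]$, we have $\nu=\mu|_{\mathcal C}$ and $P^*\le2P$. The conclusion of Theorem 1 then follows from $(2P+8\log(1/\delta))/(\eta\mu(\mathcal C))$ samples. This improves Theorem 1 also when $\eta>1/2$.

**Random noise against poisoning.** A poisoner who plants wrong labels at $s_1,\dots,s_k$ threatens the set $\mathcal C=\bigcup_j\mathcal B_\rho(s_j)$. Write $w=\mu(\mathcal C)$. Paleka and Sanyal show that uniform noise threatens mass $w/2$ at radius $2\rho$, using order $k\log(k/\delta)/(\eta w)$ samples. Theorem 2 removes the factor $\log k$, allows any fraction in place of $1/2$, and tolerates training errors. In Euclidean space it also reduces the radius.

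**Corollary 9.** *Let $\mathcal C$ be as above, with $w>0$, and assume (1). For an arbitrary norm, take $t=2$ and $\kappa=1$. For the Euclidean norm, one may instead take any $t>\sqrt2$ and $\kappa=t^2/(t^2-2)$. Let $r,\tau,\delta$ be as in Theorem 2. If*
$$m\ge\frac{(1-r)(3r\kappa k+6\log(1/\delta))}{\eta w(1-r-\tau)^2},$$
*then with probability at least $1-\delta$ every $\tau$-interpolator on $\mathcal C$ has $\mathcal R_{t\rho}(f,\mu)>rw$.*

*Proof.* Each of the $k$ balls has packing number at most $\kappa$ at radius $t\rho$, by the triangle inequality or Proposition 4. Hence $P(t\rho;\mathcal C)\le\kappa k$, and Theorem 2 applies. ∎

No dimension-free statement of this form holds for $t<\sqrt2$. To see this, take $s_1=0$ and $f^*\equiv0$, and let $\mu$ be uniform on the sphere of radius $\rho$, so that $w=1$. By the standard spherical cap bound, the indicator of the mislabeled points has expected risk at most $\eta m\exp(-d(1-t^2/2)^2/2)$ at radius $t\rho$.

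## 5 What is left to inductive bias

Theorems 2, 5 and 6 describe the worst case over distributions on a given domain when the classifier is unrestricted. A particular distribution can force vulnerability sooner. So can a particular function class, since our extremal classifiers memorize labels at isolated points. In particular, we do not address the conjecture of Paleka and Sanyal on networks with one hidden layer. Theorem 5 shows that any guarantee of constant risk from $o(P/\eta)$ samples must use information about the distribution or the learner beyond the geometry of the domain.

## Appendix A. Proofs of Theorem 2, Corollary 3 and Theorem 8

Throughout the appendices,
$$a=1-r,\qquad \Delta=1-r-\tau,\qquad L=\log(1/\delta).$$

### A.1 The kernel

**Lemma 10.** *Let $\nu$ be a Borel probability measure on $\mathcal C$. Let $\sim$ be a reflexive, symmetric Borel relation on $\mathcal C$ for which every set of pairwise unrelated points has size at most $P$. Then there are Borel functions $K:\mathcal C^2\to[0,\infty)$ and $M:\mathcal C\to[0,\infty]$ such that:*

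1. *$K(x,z)\le M(x)$ everywhere, and $K(x,z)=0$ unless $x\sim z$;*
2. *$\int K(x,z)\,d\nu(z)=1$ for almost every $x$, and $\int K(x,z)\,d\nu(x)\le1$ for every $z$;*
3. *$\int M\,d\nu\le P$.*

The construction adapts progressive filling, which is used for max-min fair allocation (Bertsekas and Gallager, 1992). Step 2 adapts the greedy proof of the bound of Caro (1979) and Wei (1981).

*Proof.* **Step 1: filling.** Fix $\varepsilon\in(0,1)$. Starting from $M_0=0$, define
$$\ell_k(x)=\int_{z\sim x}\min\{M_k(x),M_k(z)\}\,d\nu(z),$$
$$U_k=\{x:\ell_k(x)\le1-\varepsilon\},\qquad M_{k+1}=M_k+\varepsilon\mathbf 1_{U_k}.$$
The functions $M_k$ and $\ell_k$ are nondecreasing in $k$, so the sets $U_k$ decrease. It follows that $M_k\le k\varepsilon$ everywhere, with equality on $U_k$.

We show by induction that $\ell_k\le1$ everywhere. If $x\in U_k$, then $\ell_{k+1}(x)\le\ell_k(x)+\varepsilon\le1$. If $x\notin U_k$, then $M_{k+1}(x)=M_k(x)$. Every $z$ whose value increases already has $M_k(z)=k\varepsilon\ge M_k(x)$. None of the minima changes, so $\ell_{k+1}(x)=\ell_k(x)$.

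**Step 2: the integral of $M_k$.** The function $M_k$ takes finitely many values. Choose $x_1$ maximizing it, and remove the set $D_1$ of points related to $x_1$. Choose $x_2$ maximizing $M_k$ on the remainder, and remove the set $D_2$ of remaining points related to $x_2$. Continue in this way.

The chosen points are distinct and pairwise unrelated, so at most $P$ sets $D_j$ exhaust $\mathcal C$. On $D_j$ we have $M_k\le M_k(x_j)$. Therefore
$$\int_{D_j}M_k\,d\nu=\int_{D_j}\min\{M_k(x_j),M_k(z)\}\,d\nu(z)\le\ell_k(x_j)\le1.$$
Summing over $j$ gives $\int M_k\,d\nu\le P$.

**Step 3: limits.** Let $M^\varepsilon=\lim_kM_k$. By monotone convergence, $\int M^\varepsilon d\nu\le P$. Thus $M^\varepsilon$ is finite almost everywhere, which means that almost every point eventually leaves $U_k$. The symmetric kernel
$$K^\varepsilon(x,z)=\mathbf 1\{x\sim z\}\min\{M^\varepsilon(x),M^\varepsilon(z)\}$$
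therefore has row and column integrals in $[1-\varepsilon,1]$ almost everywhere. Moreover,
$$\iint(K^\varepsilon)^2\,d\nu\,d\nu\le\int M^\varepsilon d\nu\le P.$$

Choose $\varepsilon_j\to0$ such that $K^{\varepsilon_j}$ converges weakly in $L^2(\nu\otimes\nu)$ to some $K$. By Mazur's lemma, convex combinations of the tails of this sequence converge to $K$ in norm. After passing to a subsequence, they also converge almost everywhere. Let $M$ be the pointwise lower limit of the same convex combinations of the $M^{\varepsilon_j}$.

Fatou's lemma gives property 3. Norm convergence shows that the row and column integrals of $K$ equal $1$ almost everywhere. Property 1 holds outside a null set. Set $K=0$ on that set and on the exceptional columns. ∎

### A.2 Charging robust points to training errors

Assume (1). Put $\nu=\mu|_{\mathcal C}$ and $p=\eta\mu(\mathcal C)$, so that $n=pm$. Apply Lemma 10 with $x\sim z$ meaning $\|x-z\|\le\rho$. Let $q(z,c)=\mathbb P[y\ne c\mid z]$. For $x,z\in\mathcal C$, define
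$$W(x;z,y)=K(x,z)\,\mathbf 1\{y\ne f^*(x)\}\,\frac{\eta}{q(z,f^*(x))}.$$
Set $W=0$ when $z\notin\mathcal C$. This function has three properties:

- **(W1)** We have $0\le W(x;z,y)\le M(x)$. For almost every $x$, its expectation over a training pair is $p$.
- **(W2)** For every $(z,y)$, we have $\int W(x;z,y)\,d\nu(x)\le1$.
- **(W3)** If $W(x;z,y)>0$, then $z\in\mathcal C\cap\mathcal B_\rho(x)$ and $y\ne f^*(x)$.

Define
$$V(x)=\frac1n\sum_{i=1}^mW(x;z_i,y_i).$$
By (W1), for almost every $x$ we have $\mathbb EV(x)=1$ and $\operatorname{Var}V(x)\le(M(x)-p)/n$. Hence
$$\mathbb E\int(V-1)^2\,d\nu\le\frac{P-p}n<\frac Pn. \tag{3}$$

Given a classifier $f$, let $B_f$ be the set of $x\in\mathcal C$ such that $f$ equals $f^*(x)$ throughout $\mathcal B_\rho(x)$. Its complement is analytic, so it is universally measurable. We replace it by a Borel subset of the same measure, which is $1-\mathcal R_\rho(f,\nu)$.

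If $x\in B_f$ and $W(x;z_i,y_i)>0$, then (W3) gives $z_i\in\mathcal C$ and $f(z_i)=f^*(x)\ne y_i$. Together with (W2), this shows that
$$\int_{B_f}W(x;z_i,y_i)\,d\nu(x)\le\mathbf 1\{z_i\in\mathcal C,\ f(z_i)\ne y_i\}.$$
Summing over $i$, we obtain for every sample and every $f$
$$\int_{B_f}V\,d\nu\le\frac{\operatorname{err}(f)}n. \tag{4}$$

### A.3 Concentration

We use the following result of Boucheron et al. (2003, Corollary 3). Let $F$ be a bounded function of independent variables $\xi_1,\dots,\xi_m$. Let $F_i'$ be its value when $\xi_i$ is replaced by an independent copy $\xi_i'$. If
$$\sum_i\mathbb E\big[(F-F_i')_+^2\mid\xi_1,\dots,\xi_m\big]\le v\quad\text{almost surely},$$
then $\mathbb P[F>\mathbb EF+t]\le e^{-t^2/(4v)}$ for all $t>0$.

**Lemma 11.** *Let $\mathcal G$ be a nonempty class of Borel functions $g:\mathcal C\to[0,1]$ with $\int g\,d\nu\le b$. Let $F=\sup_{g\in\mathcal G}\int g(1-V)\,d\nu$. With probability at least $1-\delta$,*
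$$F\le\mathbb EF+2\sqrt{bL/n}.$$

*Proof.* The function $V$ is integrable and the functions $g$ are uniformly bounded. The supremum is therefore unchanged if we pass to a countable subclass that is dense in $\mathcal G$ for the $L^1(\nu)$ norm. By taking increasing limits, it suffices to treat finite $\mathcal G$.

Write $\xi_i=(z_i,y_i)$ and $h_g(\xi)=\int g(x)W(x;\xi)\,d\nu(x)$. By (W2), $0\le h_g\le1$. By (W1), $\mathbb Eh_g^2\le\mathbb Eh_g\le pb$.

If $g$ attains the supremum for the given sample, then
$$F-F_i'\le\frac{h_g(\xi_i')-h_g(\xi_i)}n\le\frac{h_g(\xi_i')}n.$$
This $g$ does not depend on $\xi_i'$. The cited inequality therefore applies with $v=mpb/n^2=b/n$. ∎

### A.4 Completing the proofs

*Proof of Theorem 2.* Let $\mathcal G_a$ consist of all Borel $g:\mathcal C\to[0,1]$ with $\int g\,d\nu=a$. Let $F_a$ be the corresponding supremum in Lemma 11.

If $\mathcal R_\rho(f,\nu)\le r$, then $g=a\mathbf 1_{B_f}/\nu(B_f)$ belongs to $\mathcal G_a$ and is at most $\mathbf 1_{B_f}$. By (4), $\operatorname{err}(f)/n\ge\int gV\,d\nu\ge a-F_a$. Lemma 11 now shows that, with probability at least $1-\delta$, all such $f$ satisfy
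$$\frac{\operatorname{err}(f)}n\ \ge\ a-\mathbb EF_a-2\sqrt{aL/n}. \tag{5}$$

For $g\in\mathcal G_a$ we have $\int(g-a)^2d\nu\le a-a^2=ar$. By Cauchy–Schwarz,
$$F_a\le\sqrt{ar}\,\|1-V\|_{L^2(\nu)}+a\int(1-V)\,d\nu.$$
The last term has mean zero, so (3) gives $\mathbb EF_a<\sqrt{arP/n}$.

Finally, $(\sqrt{rP}+2\sqrt L)^2\le3rP+6L$. Under (2), the right side of (5) is therefore strictly greater than
$$a-\sqrt{a(3rP+6L)/n}\ \ge\ a-\Delta=\tau.$$
On this event, no classifier with $\mathcal R_\rho(f,\nu)\le r$ is a $\tau$-interpolator. ∎

*Proof of Corollary 3.* Apply Lemma 11 to all Borel $g:\mathcal C\to[0,1]$, with $b=1$. Then $F=\int(1-V)_+\,d\nu$. Since $\mathbb EV(x)=1$, inequality (3) gives
$$\mathbb EF=\tfrac12\int\mathbb E|1-V|\,d\nu\le\tfrac12\sqrt{P/n}.$$
By (4), every $f$ satisfies $\widehat{\mathcal E}(f)/\eta\ge\nu(B_f)-F=1-\mathcal R_\rho(f,\mu)-F$. ∎

*Proof of Theorem 8.* Let $x\sim z$ mean that $\|x-z\|\le\rho$ and $f^*(x)=f^*(z)$. A set of pairwise unrelated points has size at most $P^*$. Apply Lemma 10 to the measure $\nu$ of the theorem, and put
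$$W(x;z,y)=K(x,z)\,\mathbf 1\{z\in\mathcal C,\ y\ne f^*(z)\}.$$
Properties (W1)–(W3) hold, and $\int M\,d\nu\le P^*$. The proof of Theorem 2 above and the proof of Theorem 6(i) below use only these facts. ∎

## Appendix B. Proof of Theorem 5

### B.1 Cluster distributions

Choose $P$ points of $\mathcal C$ with pairwise distances greater than $\rho$. Take neighborhoods of these points in $\mathcal C$, small enough that their pairwise distances still exceed $\rho$. We call these neighborhoods *clusters*. Since $\mathcal C$ is compact and has no isolated points, each cluster contains a Cantor set and so carries a non-atomic probability measure.

Mix these measures with weights $\pi_j$, some of which may be zero. The training inputs are then almost surely distinct. The number $Y_j$ of flipped labels in cluster $j$ has law $\operatorname{Bin}(m,\eta\pi_j)$.

After seeing the sample, choose a set $J$ of *protected* clusters. Let $f_J$ equal $1$ at the mislabeled training points outside these clusters, and $0$ everywhere else. Then
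$$\operatorname{err}(f_J)=\sum_{j\in J}Y_j,\qquad \mathcal R_\rho(f_J,\mu)\le1-\sum_{j\in J}\pi_j. \tag{6}$$
It suffices to protect mass at least $a$ while making at most $\tau n$ errors, where now $n=\eta m$.

Greenberg and Mohri (2014) proved that $\mathbb P[\operatorname{Bin}(m,\alpha)\ge m\alpha]>1/4$ whenever $\alpha>1/m$. Taking $\alpha=1-\beta$ gives
$$\mathbb P[\operatorname{Bin}(m,\beta)\le m\beta]\ge\tfrac14\qquad(0\le\beta<\tfrac12). \tag{7}$$
The cases $m=1$ and $\beta=0$ of (7) are immediate.

### B.2 Choosing the masses

Put $u=n\Delta^2/a$. The hypothesis of the theorem says that $800u\le rP+L$.

**Case 1: $u\le L/4$.** Use two clusters, of masses $a$ and $r$, and protect the first. Let $\alpha=\eta a\le1/2$ and $\beta=\eta\tau$.

The event $E=\{Y_1\le\tau n\}$ would have probability at least $1/4$ if the binomial parameter were $\beta$, by (7). Its actual parameter is $\alpha$. Cauchy–Schwarz applied to the likelihood ratio gives
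$$\frac1{16}\le\mathbb P[E]\Big(1+\frac{(\alpha-\beta)^2}{\alpha(1-\alpha)}\Big)^m\le\mathbb P[E]\,e^{2u}.$$
Hence $\mathbb P[E]\ge\sqrt\delta/16>\delta$.

In the remaining cases $u>L/4>1$. The hypothesis then gives $u\le rP/400$, and in particular $P\ge400$. Put $b=\min(r,a)$, so that $b\ge ra$.

**Case 2: $u>L/4$ and $\Delta\le b/4$.** Let $k=\lfloor(P-1)/2\rfloor\ge P/4$. Use $k$ pairs of clusters, each cluster of mass $b/k$, and one extra cluster of mass $1-2b$. In each pair, protect the cluster with fewer flips, breaking ties arbitrarily. Protect the extra cluster exactly when $a>r$. The protected mass is then $a$.

Let $Y$ be the number of errors, and let $D$ be the difference of the two counts in one pair. Then
$$\mathbb EY=an-\tfrac k2\,\mathbb E|D|.$$
The variable $D$ is a sum of $m$ independent symmetric variables with values in $\{-1,0,1\}$. It satisfies $\mathbb ED^2=v:=2nb/k$ and $\mathbb ED^4\le v+3v^2$. By Hölder's inequality,
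$$\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\tfrac12\min(v,\sqrt v).$$
We have $b\ge4\Delta$ and $bk\ge raP/4\ge100au=100n\Delta^2$. Therefore
$$\tfrac k2\,\mathbb E|D|\ge\min\big(nb/2,\ \sqrt{nbk/8}\big)\ge2\Delta n,$$
and so $\mathbb EY\le\tau n-\Delta n$.

Deleting one training pair changes $Y$ by at most $1$. It can change $Y$ only if that label was flipped and the input lies in a paired cluster or in a protected extra cluster. These clusters have total mass at most $2a$. The Efron–Stein inequality gives $\operatorname{Var}Y\le2an$. By Cantelli's inequality,
$$\mathbb P[Y>\tau n]\le\frac{2an}{2an+\Delta^2n^2}=\frac2{2+u}<\frac23.$$

**Case 3: $u>L/4$ and $\Delta>b/4$.** Use $P-1$ light clusters of equal mass and total mass $w$, and one extra cluster of mass $1-w$. Let $H$ be the total mass of the light clusters that contain a flip. Then
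$$\mathbb EH\le nw^2/(P-1)\le2nw^2/P.$$

Suppose first that $r\le a$. Take $w=r+\Delta<5\Delta$, so that $1-w=\tau$ and $\mathbb EH\le50au/P\le r/8$. Protect the extra cluster and all light clusters without flips. The risk is at most $H$, which exceeds $r$ with probability at most $1/8$. The number of errors is $\operatorname{Bin}(m,\eta\tau)$, which is at most $\tau n$ with probability at least $1/4$ by (7). Both requirements hold with probability at least $1/8$.

Suppose next that $a<r$. Take $w=2a<8\Delta$, so that $\mathbb EH\le128au/P<a/2$. Protect only the light clusters without flips. There are no errors, and the protected mass $2a-H$ is at least $a$ with probability at least $1/2$.

In every case the construction succeeds with probability greater than $\delta$. ∎

## Appendix C. Proofs of Theorem 6 and Corollary 7

### C.1 Proof of Theorem 6(i)

We use the notation of Appendix A. Lemma 10 implies that $1\le M(x)<\infty$ almost everywhere. Fix such an $x$ for which (W1) holds, and let
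$$Z=M(x)\cdot\operatorname{Poisson}\big(p/M(x)\big).$$

Let $\varphi$ be convex, and let $\ell$ be the affine function that agrees with $\varphi$ at $0$ and $M(x)$. Then $\varphi\le\ell$ on $[0,M(x)]$, while $\ell\le\varphi$ on $\{0,M(x),2M(x),\dots\}$. Both $W(x;z,y)$ and $Z$ have mean $p$. Consequently
$$\mathbb E\varphi(W(x;z,y))\le\ell(p)\le\mathbb E\varphi(Z).$$

Replace the $m$ independent summands of $nV(x)$ by independent copies of $Z$, one at a time. Their sum divided by $n$ has the law of $X_{M(x)/n}$. Thus, for every $\theta\ge0$,
$$\mathbb E(\theta-V(x))_+\le\mathbb E\big(\theta-X_{M(x)/n}\big)_+.$$

Now let $S=M(x)/n$, with $x$ drawn from $\nu$. It is positive, and $\mathbb ES\le P/n\le1/\lambda$. Every $g\in\mathcal G_a$ satisfies
$$\int gV\,d\nu\ge\theta a-\int(\theta-V)_+\,d\nu.$$
Taking the infimum over $g$ and then expectations gives
$$a-\mathbb EF_a\ge\theta a-\mathbb E(\theta-X_S)_+.$$

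For any nonnegative random variable $X$,
$$\mathcal L_X(a)=\max_{\theta\ge0}\big\{\theta a-\mathbb E(\theta-X)_+\big\}. \tag{8}$$
Indeed, $\int_0^1(\theta-Q_X)_+\ge\int_0^a(\theta-Q_X)$, with equality at $\theta=Q_X(a)$. Hence $a-\mathbb EF_a\ge\mathcal L_{X_S}(a)\ge T(\lambda,r)$. Substituting this into (5) proves the claim. ∎

### C.2 Proof of Theorem 6(ii)

We first record a continuity fact. If nonnegative variables $X^{(j)}$ converge in law to $X$, and $a_j\to a<1$, then $\mathcal L_{X^{(j)}}(a_j)\to\mathcal L_X(a)$. This holds because the quantile functions converge almost everywhere and are uniformly bounded on $[0,a']$ for each $a'<1$.

Choose an admissible $S$ with $\mathcal L_{X_S}(a)<T(\lambda,r)+\varepsilon/2$. The law of $X_s$ is weakly continuous in $s$. We may therefore approximate $S$ by positive simple variables and scale down slightly, keeping this strict inequality. So assume that $S$ takes finitely many values $s_j>0$, with probabilities $w_j>0$, and that $\mathbb ES<1/\lambda$.

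Consider any sequence of instances with $P\to\infty$. Then $n/P\to\lambda$ and $m\to\infty$. In the construction of Appendix B.1, take $\lfloor w_js_jn\rfloor$ clusters of type $j$, each of mass $1/(s_jn)$. Put the remaining mass, which is $O(1/n)$, on one more cluster. This uses at most $n\mathbb ES+1$ clusters, which is at most $P$ for large $P$.

The number of flips in a cluster of type $j$ is $\operatorname{Bin}(m,1/(s_jm))$. The counts in two such clusters converge jointly to independent $\operatorname{Poisson}(1/s_j)$ variables. By Chebyshev's inequality, the fraction of type-$j$ clusters having any fixed count converges in probability to the corresponding Poisson probability.

Assign to cluster $i$ the ratio $Y_i/(n\pi_i)$. It follows that the distribution of these ratios, weighted by the masses $\pi_i$, converges weakly in probability to the law of $X_S$.

Protect clusters in increasing order of their ratios until the protected mass $a_P$ is at least $a$. Then $a_P=a+O(1/n)$. By (6), the risk is at most $r$, and $\operatorname{err}(f_J)/n$ is the integral over $[0,a_P]$ of the quantile function of the ratios. By the continuity fact, this converges in probability to $\mathcal L_{X_S}(a)$. The sequence of instances was arbitrary, so the required size of $P$ depends only on $\lambda,r,\varepsilon$. ∎

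### C.3 Proof of Corollary 7

Let $0<\theta\le1/2$. If $s\ge\theta$, then $\mathbb P[X_s<\theta]=e^{-1/s}$. If $s<\theta$, then Chebyshev's inequality gives $\mathbb P[X_s<\theta]\le s/(1-\theta)^2\le4\theta$. In both cases,
$$\mathbb E(\theta-X_s)_+\le\theta\,(e^{-1/s}+4\theta).$$

The function $s\mapsto\Psi(1/s)$ is increasing and concave, and it dominates $e^{-1/s}$. By Jensen's inequality, $\mathbb Ee^{-1/S}\le\Psi(\lambda)$ whenever $\mathbb ES\le1/\lambda$.

Put $\gamma=6(L/n)^{1/4}$ and $a=\Psi(\lambda)+\gamma$. We may assume $a<1$, since otherwise the claim is trivial. Taking $\theta=\gamma/8$ in (8) gives
$$T(\lambda,1-a)\ge\theta(\gamma-4\theta)=\frac{\gamma^2}{16}>2\sqrt{L/n}.$$
By Theorem 6(i), with probability at least $1-\delta$ every classifier with $\mathcal R_\rho(f,\mu|_{\mathcal C})\le1-a$ makes a training error. This proves the lower bound.

For sharpness, we use the masses that are asymptotically extremal in Berend and Kontorovich (2012). If $\lambda\le1$, take $P$ clusters of equal mass. If $\lambda>1$, take $P-1$ clusters of mass $1/n$, and put the rest on one unprotected cluster. Among the equal-mass clusters, protect those without flips. The resulting classifier interpolates. By the second moment argument of Appendix C.2, the protected mass converges in probability to $e^{-\lambda}$ in the first case and to $1/(e\lambda)$ in the second. The claim follows from (6). ∎
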